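# The Critical Budget for Satisficing in Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Ma and Zhu (2026) gave an algorithm for bandits with knapsacks that has constant satisficing regret when the threshold $S$ is attainable with a positive gap, and sub-linear standard regret when it is unattainable. Their budgets $B$ grow linearly with the horizon $T$. We determine how far this assumption can be weakened. With $K$ arms, any fixed number of resources, and optimal reward at least $S/s$, constant satisficing regret has a sharp threshold at
$$B=\frac{K\log T}{s-1-\log s}.$$
Below the threshold the minimax satisficing regret is polynomial in $T$, and we find its exponent. We also show that the two guarantees conflict: constant satisficing regret forces standard regret of order $T\log T/B$, with a leading constant that we determine up to a factor $K/(K-1)$. The two guarantees can therefore hold together if and only if $B/\log T\to\infty$. For general classes whose learning oracle needs budget $n(t)$ at horizon $t$, the worst-case critical budget has order $n(T/\log T)\log T$.

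## 1. Introduction

In bandits with knapsacks (BwK), each pull of an arm earns a random reward and uses random amounts of several limited resources. A satisficing learner has a threshold $S$ and is charged whenever the mean reward of its randomized policy falls below $S$. Feng, Ma and Zhu (2026) introduced this problem and proposed the algorithm `SELECTwK`, which has two guarantees. If the threshold is attainable with a positive gap, the expected total charge is bounded independently of $T$. If the threshold is unattainable, the standard regret is sub-linear.

Both guarantees rely on their Assumption 1, which requires every budget to be proportional to $T$. Moreover, `SELECTwK` starts by setting aside order $\sqrt{T\log T}$ units of each resource, so it is undefined for smaller budgets. Much smaller budgets arise when the resource is an allowance for rare events:

- **Service Incidents:** An operator must meet a latency target over millions of requests, while its contract tolerates only a few hundred serious failures.
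- **Quality Control:** A plant must sustain a throughput target on every batch, and is shut down once the number of defective batches passes a fixed limit.

In these settings rewards are cheap to estimate, but the only way to learn an arm's failure rate is to spend part of the allowance. Constant regret also requires the probability of an early shutdown to be $O(1/T)$. We ask how small the budget can be before the two guarantees become impossible.

### 1.1 Main Contribution

Let $s<1$ bound the ratio of the threshold to the optimal reward, and let $I(s)=s-1-\log s$.

- In Section 3, we prove two lower bounds for $K$ arms. Every algorithm has satisficing regret at least $T\exp(-(1+o(1))I(s)B/K)$ on some realizable instance. Every algorithm with constant satisficing regret has standard regret $\Omega(T\log T/B)$ on some non-realizable instance.

- In Sections 4 and 5, we match these bounds with an algorithm called `REFUTE`. It attains the exponent $I(s)/K$ exactly, even when rewards are unknown and every satisficing policy must mix several arms to balance several resources.

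- In Sections 6 and 7, we consider arbitrary classes accessed through a learning oracle. We prove a lower bound on the budget needed for constant satisficing regret and match it up to a constant factor.

The table gives the resulting minimax picture for $K\ge2$ arms.

| Budget $B$ | Satisficing regret | Best standard regret compatible with constant satisficing regret |
|---|---|---|
| $\kappa\log T$, $\kappa<K/I(s)$ | $T^{1-\kappa I(s)/K+o(1)}$ | no such algorithm |
| $\kappa\log T$, $\kappa>K/I(s)$ | $O(1)$ | $\Theta(T)$ |
| $\log^aT$, $1<a<2$ | $O(1)$ | $\Theta(T\log T/B)$ |
| at least $\log^2T$ | $O(1)$ | $O(T\sqrt{\log B/B})$ |

### 1.2 Related Works

The closest work is Feng, Ma and Zhu (2026), whose model we use. It gives upper bounds for linear budgets. Without resources, constant satisficing regret is established by Tamatsukuri and Takahashi (2019), Michel et al. (2023) and Feng et al. (2025). Zhang et al. (2026) show that nonstationarity rules it out. Our instances are stationary, and the obstruction comes from the budget.

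For standard regret, the bounds of Badanidiyuru et al. (2018) already cover sub-linear budgets, and Chzhen et al. (2023) study small budgets with contexts. Such bounds do not make early depletion as unlikely as $1/T$.

Riou et al. (2022) study the probability of ruin in survival bandits, where the division of the budget among arms also governs the answer. Their model has a single account that rewards replenish, and it has no per-step reward requirement. The conflict we find is similar in spirit to the conflicts between expected regret and regret tails in Simchi-Levi et al. (2023) and Fan and Glynn (2024).

Our finite-armed lower bounds use the standard change of measure (Lai and Robbins 1985, Garivier et al. 2019) and the least-sampled-arm argument of fixed-budget identification (Audibert et al. 2010). The algorithmic ideas we borrow are credited where they are used.

## 2. Problem Formulation

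### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$, and $\mathbf 1_x$ is the point mass on arm $x$. Logarithms are natural. For $s\in(0,1)$, define
$$I(s)=s-1-\log s,\qquad J(s)=\text{the positive root }\eta\text{ of }s(e^\eta-1)=\eta .$$
Both functions are positive and continuous. As $s\to1$, we have $I(s)\sim(1-s)^2/2$ and $J(s)\sim2(1-s)$.

### 2.2 Model

**Bandits with Resource Constraints.** Pulling arm $x$ returns a reward and $d$ consumptions $(Y,C^1,\dots,C^d)\in[0,1]^{1+d}$. This vector is drawn independently from an unknown law with means $r(x),c_1(x),\dots,c_d(x)$. The null arm $0$ returns zeros. At time $t\in[T]$ the learner chooses a distribution $\pi_t$ over arms, called a policy, and an arm is drawn from it. We extend $r$ and $c_j$ linearly to policies.

Every resource has budget $B\le T$, and we set $\rho=B/T$. Unequal budgets reduce to this case by taking $B=\min\{T,B_1,\dots,B_d\}$ and multiplying resource $j$ by $B/B_j$. Once the consumption of some resource exceeds $B$, only the null arm may be used. Total consumption is therefore at most $B+1$ per resource.

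**Satisficing and Standard Regret.** Let $Z^*=\sup\{r(\pi):c_j(\pi)\le\rho\text{ for all }j\}$ and $\Delta=Z^*-S$. The two performance measures are
$$\mathrm{Regret}_S=\mathbb E\sum_{t=1}^T(S-r(\pi_t))^+,\qquad \mathrm{Regret}=TZ^*-\mathbb E\sum_{t=1}^Tr(\pi_t).$$

Until Section 6 there are $K$ non-null arms. For $0<S\le s<1$, let $\mathcal M(s)$ be the set of instances with $Z^*\ge S/s$, and let $\mathcal M^-$ be the set of non-realizable instances, those with $Z^*<S$. In asymptotic statements about these sets, $K,d,S,s$ are fixed and both $T$ and $B=B(T)$ tend to infinity.

### 2.3 Model Discussion

**1. The Guarantees Are Uniform over Instances.** As in Feng, Ma and Zhu (2026), a constant bound may depend on the instance only through its gap. Our hard instances have consumption rates of order $B/T$, so they vary with $T$.

**2. The Function $I$ Is a Poisson Rate.** Suppose a single arm has reward $S/s$ and Bernoulli consumption with mean $\rho\ll1$. Meeting the threshold then consumes about $\mathrm{Poisson}(sB)$ units, which exceeds $B$ with probability $e^{-(1+o(1))I(s)B}$. Our results say that, in the worst case, learning among $K$ arms divides this exponent by exactly $K$.

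## 3. Lower Bounds

Fix $\theta_1,\dots,\theta_K>1$. In the reference instance $\nu_0$, every non-null arm has deterministic reward $S/s$. Arm $x$ consumes a Bernoulli amount of resource 1 with mean $\mu_x=\theta_x\rho/s$, and nothing else. This instance is non-realizable, since $Z^*=S/\min_x\theta_x$.

The instance $\nu_x$ is obtained by lowering $\mu_x$ to $\rho$, and it belongs to $\mathcal M(s)$. Let $N_x$ be the total consumption incurred by arm $x$.

**Lemma 1.** *If $B=o(T)$, then uniformly over algorithms and $x\in[K]$,*
$$\log\frac{T}{\mathrm{Regret}_S(\nu_x)}\le(1+o(1))\,I(s/\theta_x)\,\mathbb E_0[N_x]+O(1).$$

The proof is in Appendix A. The lemma gives the amount of budget that must be spent on an arm before it can safely be dismissed. Our first bound follows because all $K$ arms draw on one budget.

**Theorem 1.** *If $B=o(T)$, every algorithm satisfies*
$$\sup_{\mathcal M(s)}\mathrm{Regret}_S\ \ge\ T\exp\left(-(1+o(1))\frac{I(s)B}{K}\right).$$

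*Proof.* Take $\theta_x=\theta$ for all $x$. Some arm has $\mathbb E_0[N_x]\le(B+1)/K$. Apply Lemma 1 to this arm and let $\theta\downarrow1$. ∎

Our second bound follows because budget spent on dismissing inefficient arms is partly wasted.

**Theorem 2.** *Let $K\ge2$ and $B=o(T)$. If an algorithm has $\sup_{\mathcal M(s)}\mathrm{Regret}_S\le T^{o(1)}$, then*
$$\sup_{\mathcal M^-}\mathrm{Regret}\ \ge\ (1-o(1))\,\frac{(K-1)S}{J(s)}\cdot\frac{T\log T}{B}.$$

*Proof.* Write $J=J(s)$ and $\theta^*=se^J=s+J$. Then
$$I(s/\theta^*)=J-1+s/\theta^*=J(1-1/\theta^*).$$
The left side is positive, so $\theta^*>1$. Take $\theta_1=\theta\in(1,\theta^*)$ and $\theta_x=\theta^*$ for $x\ge2$. By Lemma 1,
$$\mathbb E_0[N_x]\ge\frac{(1-o(1))\log T}{J(1-1/\theta^*)}\qquad(x\ge2).$$
Under $\nu_0$, the expected reward from arm $x$ is $S\,\mathbb E_0[N_x]/(\theta_x\rho)$, and $TZ^*=SB/(\theta\rho)$. Since $\sum_xN_x\le B+1$,
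$$\mathrm{Regret}(\nu_0)\ge\frac S\rho\left[\Big(\frac1\theta-\frac1{\theta^*}\Big)\sum_{x\ge2}\mathbb E_0[N_x]-1\right].$$
Substitute the previous bound and let $\theta\downarrow1$. ∎

Both theorems hold even if the learner knows $s$ and all the rewards.

## 4. `REFUTE`: Satisficing with a Logarithmic Budget

The instances above have one resource and equal rewards, so one might expect general instances to need a larger budget. The next algorithm shows that they do not.

### 4.1 Algorithm Template

The inputs are $T,B,S,s$ and an accuracy $\varepsilon\in(0,1)$.

**Step 0. Pre-processing:** Set $\Delta_0=S/s-S$, $S'=S+\Delta_0/4$ and $p=1-S/S'$. Choose $\xi$ with $1/\xi$ an integer and $(K+2)\xi\le\Delta_0/4$, and put
$$\sigma=\frac{S}{S/s-(K+2)\xi}+\xi .$$
Since $\sigma\to s$ as $\xi\to0$, we can also require
$$\sigma<1,\qquad I(\sigma)\ge(1-\varepsilon/2)I(s),\qquad J(\sigma)\ge J(s)/(1+\varepsilon).$$
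Finally, set $\eta_0=\log(1/\sigma)$, $\eta_1=J(\sigma)$, $\gamma=B^{-1/2}$, and
$$\Lambda=\min\{\log T,\ (1-\varepsilon)I(s)B/K\}.$$

**Step 1. Learn the Rewards:** Start with active set $\mathcal A=[K]$ and scores $W_x=0$. Repeat the following for $T_1=\lceil T^{1/4}\rceil$ time steps.

1. Choose a leader $a\in\arg\max_{x\in\mathcal A}W_x$ and play $(1-p)\mathbf 1_a+p\,\mathrm{Unif}(\mathcal A)$.
2. If the arm drawn is $a$, add $Y-S'$ to $W_a$.
3. Remove an arm from $\mathcal A$ once it has consumed at least $\sqrt B$ units of some resource. If $\mathcal A$ becomes empty, go to Step 3.

For $x\in\mathcal A$, let $\hat r(x)$ be its empirical mean reward, or zero if it was never pulled. Set $\underline r(x)=\hat r(x)-\xi$ and $\underline r(0)=0$.

**Step 2. Satisfice until Every Hypothesis Is Refuted:** Let $\Gamma=\{\xi\rho,2\xi\rho,\dots,\rho/\xi\}$. A *hypothesis* $h$ assigns to each $x\in\mathcal A$ a consumption vector $h(x)\in\Gamma^d\cup\{(\infty,\dots,\infty)\}$. We use the convention $0\cdot\infty=0$. Let $\mathcal H$ be the set of hypotheses for which some policy $\pi^h$ on $\mathcal A\cup\{0\}$ satisfies
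$$\underline r(\pi^h)\ge S,\qquad \sum_{x\in\mathcal A}\pi^h(x)h_j(x)\le\sigma\rho\quad(j\in[d]).\tag{1}$$
The size of $\mathcal H$ is bounded independently of $T$ and $B$.

Keep an *evidence* $F_h$ for each $h\in\mathcal H$ and an *account* $G_{j,\eta}$ for each $(j,\eta)\in[d]\times\{\eta_0,\eta_1\}$, all initially zero. While time remains and some $h\in\mathcal H$ has $F_h<\Lambda$, do the following.

1. Form probability vectors $u_{j,\eta}\propto e^{\gamma G_{j,\eta}}$ and $w_h\propto e^{-\gamma F_h}$. Define the *price* of arm $x$ under $h$ as
$$\psi_h(x)=\sum_{j,\eta}u_{j,\eta}(e^\eta-1)h_j(x).$$
2. For each $x\in\mathcal A$, choose *stakes* $\beta_h(x)\in[0,1]$ with $\sum_hw_h\beta_h(x)=1/K$, filling them in increasing order of $\psi_h(x)$. Let $q(x)$ be the largest price that receives a positive stake. Set $\beta_h(0)=0$.
3. Find $\hat h\in\mathcal H$ with $\psi_{\hat h}(x)\ge q(x)$ for all $x\in\mathcal A$, and play $\pi=\pi^{\hat h}$.
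4. Observe the arm $X$ and its consumptions, and let $\ell=\sum_{j,\eta}u_{j,\eta}\,\eta\,C^j$. Increase $G_{j,\eta}$ and $F_h$, respectively, by
$$g_{j,\eta}=\eta C^j-(e^\eta-1)\sigma\rho,\qquad f_h=\beta_h(X)\,\ell-\sum_{x\in\mathcal A}\pi(x)\beta_h(x)\psi_h(x).$$

The hypothesis $\hat h$ always exists. For each $x$, the set $\{h:\psi_h(x)<q(x)\}$ has $w$-weight strictly less than $1/K$, so these at most $K$ sets cannot cover $\mathcal H$.

**Step 3. Fall Back:** Suppose $\tau$ time steps have passed and the most used resource has consumption $N$. Set $T'=\min\{T-\tau,\lfloor(B-N)/\rho\rfloor\}$. Run the algorithm of Lemma 2 with horizon $T'$ and budget $\rho T'$, and then play the null arm.

**Lemma 2.** *For horizon $t$ and budget $0<b\le t$, some algorithm stays within budget and has standard regret $O(t\sqrt{\log(2+b)/b})$. The constant depends only on $K$ and $d$.*

The usual bound has $\log t$ in place of $\log(2+b)$, which is too weak for logarithmic budgets. Appendix C derives the lemma by grouping pulls.

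### 4.2 Novelty of `REFUTE`

Several ingredients are known. The scores in Step 1 are those of Tamatsukuri and Takahashi (2019). Badanidiyuru et al. (2018) use exponential weights over resources, and Degenne et al. (2019) use no-regret learners to accumulate evidence against alternative hypotheses. Optimism through a posterior quantile appears in Bayes-UCB (Kaufmann et al. 2012).

The new ingredient is the choice of $\hat h$ together with the stakes. Whichever arm is pulled, a $1/K$ share of the hypotheses has bet that this arm is at least as cheap as $\hat h$ claims. Each unit of overspending therefore produces at least $1/K$ units of evidence on average. This rate does not depend on how many arms or resources the policy must balance, and it is the rate in Theorem 1.

## 5. Regret Analysis

**Theorem 3.** *There are constants $B_0$ and $C_0$, depending only on $K,d,S,s,\varepsilon$, such that `REFUTE` satisfies the following whenever $B_0\le B\le T$.*

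*(a) On every instance in $\mathcal M(s)$,*
$$\mathrm{Regret}_S\le K\Big(1+\frac1{4\Delta}\Big)+Te^{-\Lambda}.$$

*(b) On every instance in $\mathcal M^-$,*
$$\mathrm{Regret}\le(1+\varepsilon)\frac{KS}{J(s)}\cdot\frac{T\log T}{B}+C_0\,T\sqrt{\frac{\log B}{B}}.$$

*Proof.* We use three propositions, which are proved in Appendix B.

**Step 1. Rewards Are Learned at Constant Cost:** Call an arm *cheap* if $\max_jc_j(x)\le\rho/\xi$. Let $\mathcal E$ be the event that no cheap arm is removed and that $|\hat r(x)-r(x)|\le\xi$ for every arm that stays active.

**Proposition 1.** *On every instance, $\Pr(\mathcal E^c)\le1/T$. On $\mathcal M(s)$, the satisficing regret incurred during Step 1 on the event $\mathcal E$ has expectation at most $(K-1)(1+1/(4\Delta))$.*

**Step 2. A True Hypothesis Is Rarely Refuted:**

**Proposition 2.** *On $\mathcal M(s)$, conditional on $\mathcal E$, the algorithm enters Step 3 with probability at most $e^{-\Lambda}$.*

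**Step 3. Consumption Is Controlled on Every Sample Path:**

**Proposition 3.** *On every instance, no resource is depleted during Steps 1 and 2. After $k\ge0$ time steps of Step 2, the total consumption of each resource is at most $\rho k+K\Lambda/J(\sigma)+O(\sqrt B)$.*

**Step 4. Finish the Proof:** On $\mathcal E$, every policy played in Step 2 has $r(\pi)\ge\underline r(\pi)\ge S$. Thus on $\mathcal M(s)$, further satisficing regret arises only on $\mathcal E^c$ or after entering Step 3. These cases contribute at most $1$ and $Te^{-\Lambda}$, which proves (a).

On $\mathcal M^-$, Step 1 costs at most $T_1$. Step 2 has nonpositive regret on $\mathcal E$, so it costs at most $1$ in expectation. The fallback run costs $O(T\sqrt{\log B/B})$ by Lemma 2. By Proposition 3, the number of final null steps is
$$T-\tau-T'\le\frac{(N-\rho\tau)^+}{\rho}+1\le\frac TB\left(\frac{K\Lambda}{J(\sigma)}+O(\sqrt B)\right).$$
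Each of them costs $Z^*<S$. Since $\Lambda\le\log T$ and $J(\sigma)\ge J(s)/(1+\varepsilon)$, this proves (b). ∎

**Corollary 1 (Sharp Threshold).** *Let $B=\kappa\log T$. The minimax satisficing regret over $\mathcal M(s)$ is $O(1)$ if $\kappa>K/I(s)$, and it is $T^{1-\kappa I(s)/K+o(1)}$ if $\kappa\le K/I(s)$.*

*Proof.* Combine Theorem 1 with Theorem 3(a), taking $\varepsilon$ small. ∎

**Corollary 2 (Both Guarantees).** *Let $K\ge2$. Bounded satisficing regret on $\mathcal M(s)$ and $o(T)$ standard regret on $\mathcal M^-$ are simultaneously attainable if and only if $B/\log T\to\infty$. In that case, one algorithm achieves this for every $s$ without knowing $s$.*

*Proof.* If $B=O(\log T)$ along a subsequence, Theorem 2 gives linear standard regret along it.

Conversely, fix $s_k\uparrow1$ and $\varepsilon=1/2$. Choose increasing horizons $T^{(k)}$ such that, for $T\ge T^{(k)}$, Theorem 3 applies to $s_k$ with $\Lambda=\log T$ and with bound (b) at most $T/k$. At horizon $T$, use the largest $k$ with $T^{(k)}\le T$. Every fixed $\mathcal M(s)$ is contained in $\mathcal M(s_k)$ for large $k$, so both guarantees hold. ∎

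**Remark 1 (A Second Threshold).** Let $K\ge2$ and $B=\log^aT$ with $a>0$. Without a satisficing requirement, Lemma 2 gives standard regret $TB^{-1/2+o(1)}$. By Theorems 2 and 3, this rate can be preserved alongside constant satisficing regret if and only if $a\ge2$.

## 6. General Problem Classes

`SELECTwK` applies to any class that has a learning oracle, so we now ask the same question in that generality. Let $n:[1,\infty)\to[1,\infty)$ be nondecreasing with $n(1)=1$, and suppose $n(t)/t$ is nonincreasing and tends to zero. The function $n$ describes the budget that the oracle needs in order to learn.

**Condition 1 (Small-Budget Oracle).** For every $\epsilon\in(0,1)$ there are a constant $A_\epsilon$ and algorithms $\mathtt{ALG}(t,b)$ whose standard regret is at most $\epsilon t$ on every instance of the class, whenever the horizon satisfies $t\ge A_\epsilon$ and the budget satisfies $b\ge A_\epsilon n(t)$.

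Here $b$ may exceed $t$. For $T\ge3$, define
$$B^*(T)=n(T/\log T)\,\log T .$$

**Theorem 4.** *For every such $n$, there is a class satisfying Condition 1 that has one resource, deterministic outcomes, known consumption, and the following property. For all $S,\omega\in(0,1)$ there is $c_0>0$ such that, if $T$ is large and $1\le B\le c_0B^*(T)$, every algorithm has $\mathrm{Regret}_S\ge T^{1-\omega}$ on some instance with $Z^*=1$.*

**Theorem 5.** *For every class satisfying Condition 1 and all $S,\Delta_0\in(0,1)$, there is a constant $\kappa$ with the following property. Whenever $\kappa B^*(T)\le B\le T$, some algorithm has $\mathrm{Regret}_S\le\kappa$ on every instance with $Z^*\ge S+\Delta_0$.*

The proofs are in Appendices D and E. The difficulty in Theorem 5 is that an oracle run at consumption rate $\rho$ takes at least order $1/\rho$ time steps, so it cannot be paid for with constant regret.

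We therefore build a sequence of policies whose consumption rates halve. Each oracle run is mixed at a small rate into the previous policy, which keeps the mean reward above $S$. Mixing with a safe policy is familiar from constrained bandits (Pacchiano et al. 2021). Checking each consumption rate with confidence $1-1/T$ could cost another logarithmic factor, so we backtrack on errors instead, as in the noisy search of Feige et al. (1994).

## 7. Examples

**1. Finite-Armed Bandits with Knapsacks:** Lemma 2 gives Condition 1 with $n\equiv1$. Thus $B^*(T)=\log T$, in agreement with Corollary 1.

**2. Oracles with Logarithmic Factors:** A regret bound $O\big(t\sqrt{\log^a(t)/\min\{b,t\}}\big)$ with $a>0$ gives Condition 1 with $n(t)=(1+a^{-1}\log t)^a$. A budget of order $\log^{a+1}T$ then suffices. By Theorem 4, Condition 1 with this $n$ cannot guarantee a smaller order.

**3. Oracles that Need Polynomial Budgets:** If $n(t)=t^a$ with $0<a<1$, the worst-case critical budget has order $T^a\log^{1-a}T$.

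## 8. Conclusion

For finitely many arms, the linear-budget assumption of Feng, Ma and Zhu (2026) can be replaced by $B/\log T\to\infty$, and by nothing weaker if both guarantees are to hold. Constant satisficing regret alone survives down to $K\log T/I(s)$.

Some questions remain open. The leading constants in Theorems 2 and 3(b) differ by the factor $K/(K-1)$. `REFUTE` enumerates a number of hypotheses that is exponential in $Kd$, and we have not optimized $B_0$. For general classes, we have treated only the realizable case with a known lower bound on the gap.

# Appendix

## A. Proof of Lemma 1

Let $\theta=\min_x\theta_x$ and $\mathcal D=\{\sum_tr(\pi_t)\le ST/\sqrt\theta\}$. All the instances have the same rewards, so $\mathcal D$ is the same event in each of them. Moreover,
$$\mathrm{Regret}_S(\nu_x)\ge ST(1-\theta^{-1/2})\Pr\nolimits_x(\mathcal D).\tag{2}$$

Under $\nu_0$, the martingale sum $M=\sum_t(c_1(\pi_t)-C^1_t)$ satisfies
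$$\mathbb E_0M^2\le\mathbb E_0\sum_tc_1(\pi_t)=\mathbb E_0\sum_tC_t^1\le B+1.$$
We also have $c_1(\pi_t)\ge\theta\rho\,r(\pi_t)/S$. Outside $\mathcal D$ this gives $M>(\sqrt\theta-1)B-1$. Chebyshev's inequality then yields $\Pr_0(\mathcal D)=1-O(1/B)$.

The expected number of pulls of arm $x$ under $\nu_0$ is $\mathbb E_0[N_x]/\mu_x$. Let $\mathrm{kl}$ denote the Bernoulli relative entropy. The chain rule and data processing give
$$\Pr\nolimits_0(\mathcal D)\log\frac1{\Pr_x(\mathcal D)}-\log2\le\mathrm{kl}\big(\Pr\nolimits_0(\mathcal D),\Pr\nolimits_x(\mathcal D)\big)\le\mathbb E_0[N_x]\frac{\mathrm{kl}(\mu_x,\rho)}{\mu_x}.$$
As $\rho\to0$, the last ratio tends to $\log(\theta_x/s)-1+s/\theta_x=I(s/\theta_x)$. Combining this with (2) proves the lemma. ∎

## B. Proofs of the Propositions

Throughout this appendix, $B_0$ is large enough and constants may depend on $K,d,S,s,\varepsilon$.

An optimal policy puts weight at most $\xi$ on each arm that is not cheap. Moving this weight to the null arm gives a policy $\pi^\circ$, supported on cheap arms, with
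$$r(\pi^\circ)\ge Z^*-K\xi,\qquad c_j(\pi^\circ)\le\rho\quad(j\in[d]).\tag{3}$$

### B.1 Proof of Proposition 1

The first $T_1$ pulls of a cheap arm have expected consumption at most $T_1\rho/\xi\le2\sqrt B\,T^{-1/4}/\xi$ per resource. By the Chernoff bound, some cheap arm is removed with probability at most $Kd\,(2eT^{-1/4}/\xi)^{\sqrt B}$.

An active arm is drawn with conditional probability at least $p/K$ at each step. Hence, outside an event of probability $e^{-\Omega(T_1)}$, every arm that stays active is pulled at least $pT_1/(2K)$ times. Hoeffding's inequality and a union bound over these sample sizes show that all the estimates are then $\xi$-accurate, again outside an event of probability $e^{-\Omega(T_1)}$. Since $T\ge B\ge B_0$, we obtain $\Pr(\mathcal E^c)\le1/T$.

Now take an instance in $\mathcal M(s)$, so that $\Delta\ge\Delta_0$. By (3), some cheap arm $x^*$ has $\delta^*:=r(x^*)-S'\ge\Delta/2$. Hoeffding's lemma shows that $\exp(-8\delta^*W_{x^*})$ is a supermartingale. Let $D=-\min_tW_{x^*}(t)$. Ville's inequality gives $\Pr(D\ge y)\le e^{-8\delta^*y}$, so $\mathbb ED\le1/(4\Delta)$.

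Let $\tau_1$ be the time at which $x^*$ is removed, or $T_1$ if it is never removed. Until $\tau_1$, a score changes only when it is at least $W_{x^*}\ge-D$. Thus $W_x(\tau_1)\ge-D-1$ for every $x$.

In a step with leader $a$, the deficit is at most
$$(S-(1-p)r(a))^+=(1-p)(S'-r(a))^+.$$
If $r(a)<S'$, this is at most the conditional expected decrease of $W_a$. The expected deficit up to time $\tau_1$ is therefore at most
$$\sum_{x\in[K]:\,r(x)<S'}\mathbb E[-W_x(\tau_1)]\le(K-1)\Big(1+\frac1{4\Delta}\Big).$$
On $\mathcal E$ we have $\tau_1=T_1$, which completes the proof. ∎

### B.2 Proof of Proposition 2

Condition on an outcome of Step 1 in $\mathcal E$. Define $h^*$ by rounding the mean consumptions of cheap arms up to $\Gamma$ and assigning $\infty$ to the other arms.

By (3), $\underline r(\pi^\circ)\ge S/s-(K+2)\xi$. Multiply the non-null weights of $\pi^\circ$ by $\sigma-\xi$. The resulting policy has $\underline r\ge S$, and its consumption under $h^*$ is at most $(\sigma-\xi)\rho+\xi\rho=\sigma\rho$. So $h^*\in\mathcal H$.

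For $\beta\in[0,1]$, convexity gives
$$e^{\beta\ell}\le1+\beta(e^\ell-1)\le1+\beta\sum_{j,\eta}u_{j,\eta}(e^{\eta C^j}-1)\le1+\beta\sum_{j,\eta}u_{j,\eta}(e^\eta-1)C^j .$$
Since $h^*_j(x)\ge c_j(x)$, it follows that
$$\mathbb E\big[e^{\beta_{h^*}(X)\ell}\mid\text{past}\big]\le1+\sum_x\pi(x)\beta_{h^*}(x)\psi_{h^*}(x).$$
Using $1+y\le e^y$, we see that $e^{F_{h^*}}$ is a supermartingale starting at $1$. Entering Step 3 requires $F_{h^*}\ge\Lambda$, which has probability at most $e^{-\Lambda}$ by Ville's inequality. ∎

### B.3 Proof of Proposition 3

Step 1 consumes at most $K(\sqrt B+1)<B$ of each resource. At each time of Step 2,
$$K\langle w,f\rangle\ \ge\ \ell-\sum_x\pi(x)q(x)\ \ge\ \ell-\sum_x\pi(x)\psi_{\hat h}(x)\ \ge\ \langle u,g\rangle.\tag{4}$$
The first inequality holds because the stakes on arm $x$ have total weight $1/K$ and prices at most $q(x)$, and because $\ell=0$ when $X=0$. The second is the choice of $\hat h$, and the third follows from (1).

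If $\pi(x)>0$, then $q(x)\le\psi_{\hat h}(x)=O(\rho)$. Hence every $|f_h|$ and every $|g_{j,\eta}|$ at time $t$ is at most a quantity $v_t=O(\rho+\sum_jC_t^j)$. Total consumption never exceeds $B+1$, so $\sum_tv_t^2=O(B)$. Also $\gamma v_t\le1$ for $B\ge B_0$.

We use the standard bound for exponential weights. Suppose there are $n_0$ experts with gains $|z_{t,i}|\le v_t\le1/\gamma$ and weights $u_{t,i}\propto\exp(\gamma\sum_{t'<t}z_{t',i})$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\max_i\sum_tz_{t,i}\le\sum_t\langle u_t,z_t\rangle+\gamma\sum_tv_t^2+\frac{\log n_0}{\gamma}.$$
Apply this to the gains $g$ and to the gains $-f$, and combine the results with (4). After every time step of Step 2,
$$\max_{j,\eta}G_{j,\eta}\le K\min_hF_h+O(\sqrt B)\le K\Lambda+O(\sqrt B).$$
The last inequality holds because $\min_hF_h<\Lambda$ before that time step and the increments are $O(1)$.

Consequently, after $k$ time steps of Step 2, the total consumption of each resource, including Step 1, is at most
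$$\frac{(e^\eta-1)\sigma\rho k+K\Lambda}{\eta}+O(\sqrt B)\qquad\text{for each }\eta\in\{\eta_0,\eta_1\}.\tag{5}$$

For $\eta=\eta_0$, we have $(e^{\eta_0}-1)\sigma=1-\sigma=\eta_0-I(\sigma)$. Since $\rho k\le B$, expression (5) is at most
$$B-\frac{I(\sigma)B-K\Lambda}{\eta_0}+O(\sqrt B)\le B-\frac{\varepsilon I(s)B}{2\eta_0}+O(\sqrt B)<B.$$
This bound would also apply at a first depleting step, so there is no such step.

For $\eta=\eta_1$, we have $(e^{\eta_1}-1)\sigma=\eta_1$, and (5) is the second claim. ∎

## C. Proof of Lemma 2

We use the following consequence of the regret bound for `PrimalDualBwK` in Badanidiyuru et al. (2018). Suppose the numbers of arms and resources are fixed, the horizon is $t'\ge2$, and every budget is at least a fixed fraction of $t'$. Then that algorithm earns the value of the LP relaxation up to $O(\sqrt{t'\log t'})$ in expectation. The coordinates of an outcome may be arbitrarily correlated.

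If $b<4$, play the null arm. Otherwise let $m=t/b$, and regard time as resource $d+1$, with consumption $1/m$ per step and budget $b$. A *macro-pull* repeats an arm, possibly the null arm, until it has used at least one unit of some resource. It uses at most $2$ units of each resource and earns at most $2m$.

Divide consumptions by $2$ and rewards by $2m$, so that all outcomes lie in $[0,1]$. Add a dummy arm that does nothing. Run `PrimalDualBwK` on this instance with budgets $b/2-1$ and horizon $t'=\lceil(d+1)b\rceil$, and then play the null arm. Even the last macro-pull fits within the true budget and horizon.

Let $\tau_x$ be the mean length of a macro-pull of arm $x$. By Wald's identity, its mean scaled outcome is
$$\tau_x\cdot\Big(\frac{r(x)}{2m},\ \frac{c_1(x)}2,\dots,\frac{c_d(x)}2,\ \frac1{2m}\Big).$$
For an optimal policy $\pi^*$, consider making $(1-2/b)\,t\,\pi^*(x)/\tau_x$ macro-pulls of each arm $x$. This meets all $d+1$ budgets in expectation. It also meets the horizon $t'$, because each macro-pull uses at least $1/2$ of a scaled unit.

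The LP value is thus at least $(1-2/b)\,tZ^*/(2m)$. Multiplying by $2m$, the regret in the original problem is at most $2t/b+O(m\sqrt{b\log b})$, as required. ∎

## D. Proof of Theorem 4

**The class.** For each $l\ge1$, level $l$ has $4^l$ arms, each of which consumes $c_l=n(2^l)/2^l$. An unknown set of $2^l$ of these arms has reward $1$, and the others have reward $0$. Since $c_l\to0$, we have $Z^*=1$ for every positive budget.

**The oracle.** Take $A_\epsilon=2/\epsilon$ and choose $l$ with $\epsilon t/2<2^l\le\epsilon t$. Sample level $l$ uniformly until a reward of $1$ appears, and then keep that arm. The regret is at most $2^l\le\epsilon t$, and the consumption is at most $tc_l\le2n(t)/\epsilon$. So Condition 1 holds.

**The lower bound.** Let $M=5/\omega$ and $c_0=S/(8M)$. Choose $l$ with $MT/\log T<2^l\le2MT/\log T$. Call the arms at levels $l$ and higher *deep*, and the other non-null arms *shallow*. Every shallow arm consumes at least $c_l\ge B^*(T)/(2MT)$.

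Draw the rewarding sets uniformly and independently. Couple the true run with a reference run that uses the same randomness, but in which all deep arms return $0$. Let $U$ be the total weight that the policies of the reference run put on shallow arms. Its consumption is at most $B+1\le2c_0B^*(T)$, so
$$\mathbb EU\le4c_0MT=ST/2.$$

Condition on the reference run, which is independent of the deep rewards. For large $T$ it pulls at most $T\le4^l/2$ deep arms. The event that all of them truly have reward $0$ has probability at least
$$(1-2^{1-l})^T\ge T^{-4/M}.$$
On this event the two runs coincide. Given this event, each deep arm is rewarding with probability at most $2^{1-l}$, so $\sum_tr(\pi_t)$ has conditional mean at most $U+\log T$. By Jensen's inequality, the satisficing regret averaged over instances is at least
$$T^{-4/M}\,\mathbb E(ST-U-\log T)^+\ge T^{-4/M}(ST/2-\log T).$$
This exceeds $T^{1-\omega}$ for large $T$. ∎

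## E. Proof of Theorem 5

### E.1 The Algorithm

Fix $\delta\le\Delta_0/24$ with $1/\delta$ an integer. Let $\zeta=\delta/200$, and use the oracle of Condition 1 with $\epsilon=\zeta\delta/4$. Choose an integer $t_0\ge A_\epsilon$, then $\kappa'$, and then $\kappa$, each sufficiently large. Define
$$t^*=\Big\lfloor\frac{T}{\kappa'\log T}\Big\rfloor,\quad m=\rho t^*,\quad t_l=\min\{2^lt_0,t^*\},\quad\rho_l=\frac m{t_l},\quad D_l=\frac{4t_{l+1}}\delta,\quad Q_l=\rho_lD_l.$$

We may assume $t^*\ge t_0$, since otherwise $T$ is bounded. Then $\rho_l\ge\rho$ and $4m/\delta\le Q_l\le8m/\delta$. Also $m\ge\kappa\,n(T/\log T)/(2\kappa')$. Hence $m$ can be made as large as needed, and the oracle guarantee applies to every $\mathtt{ALG}(t_l,m)$.

The algorithm keeps a stack of policies, with the null policy fixed at position $0$. When the top policy $\pi$ is at position $l$, it makes a *move* of $D_l$ time steps. During the move it conducts the following *trial*.

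1. Run $\mathtt{ALG}(t_{l+1},m)$, and let $\bar\pi$ be the average of its policies.
2. Pull $\hat\pi=(1-5\delta)\bar\pi+5\delta\mathbf 1_0$ for $t_{l+1}$ steps. Accept $\hat\pi$ if its empirical mean reward is at least $S+\Delta_0/2$.

At each time step, the policy played mixes the trial's next policy, with weight $\delta$, and $\pi$, with weight $1-\delta$. The trial advances only when its component is drawn. (The learner can sample this label from its conditional law given the arm.) Once the trial has finished, the algorithm plays $\pi$.

If the move consumes more than $(1-\delta)Q_l$ of some resource, it is *aborted* at once, and $\pi$ is popped unless $l=0$. Otherwise, at the end of the move, $\hat\pi$ is pushed if the trial finished and accepted it.

We analyze this procedure without the overall budget and horizon. It agrees with the true run until depletion or time $T$.

### E.2 A Single Move

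Call a policy at position $l$ *good* if $c_j(\pi)\le(1-4\delta)\rho_l$ for all $j$, and *bad* otherwise. A move *succeeds* if it pushes a good policy or pops a bad one. We show that, given the past, a move fails with probability at most $\zeta$. For this purpose, imagine that the trial is run to completion, and write $t=t_{l+1}$.

Let $Z\ge Z^*$ be the LP value at rate $\rho_{l+1}$, and let
$$V=\max_j\big(c_j(\bar\pi)/\rho_{l+1}-1\big)^+.$$
The oracle consumes at most $m+1$ of each resource, so the martingale bound of Appendix A gives $\mathbb EV\le d(1+\sqrt{m+1})/m$.

Scaling the non-null weights of $\bar\pi$ by $1/(1+V)$ makes it feasible at rate $\rho_{l+1}$. Thus $Z+V-r(\bar\pi)$ is nonnegative, and its mean is at most $\epsilon+\mathbb EV$. This step is a small-budget version of Lemma 1 of Feng, Ma and Zhu (2026).

By Markov's inequality, with probability at least $1-(\epsilon+2\mathbb EV)/\delta$ we have both $V\le\delta$ and $r(\bar\pi)\ge Z-\delta$. In that case $\hat\pi$ is good for position $l+1$, and $r(\hat\pi)\ge Z^*-6\delta\ge S+3\Delta_0/4$. The move can then fail in only three ways.

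- The trial rejects $\hat\pi$. This has probability at most $e^{-t\Delta_0^2/8}$.
- The trial receives fewer than $2t$ of the $4t/\delta$ time steps. This has probability at most $e^{-t/2}$.
- The top policy $\pi$ is good but the move is aborted. The consumption is at most $m+1$, plus that of $t$ pulls of $\hat\pi$ and $D_l$ pulls of $\pi$. This total has mean at most $2m+1+(1-4\delta)Q_l\le(1-3\delta)Q_l$ and variance at most $Q_l$. By Chebyshev's inequality, an abort has probability at most $d/(4\delta^2Q_l)$.

For large $t_0$ and $m$, the total failure probability is at most $\zeta$.

### E.3 The Budget Suffices

Let $\phi_i$ be the number of failures among the first $i$ moves. Consider the number of good policies minus the number of bad policies above position $0$. A success raises this quantity by one, and a failure lowers it by at most one. Hence
$$\text{the height of the stack before move }i\text{ is at least }i-1-2\phi_{i-1}.\tag{6}$$
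An aborted move either fails or pops a policy that a failed move pushed. So at most $2\phi_i$ of the first $i$ moves are aborted.

Let $l^*\le\log_2T$ be the first index with $t_{l^*}=t^*$. Put $D^*=4t^*/\delta$ and $k=\lceil2T/D^*\rceil$, so that $k\ge\delta\kappa'\log T/2$. For large $\kappa'$ we have $l^*+1\le\delta k/20$, and the Chernoff bound gives
$$\Pr(\phi_k>2\zeta k)\le e^{-\zeta k/3}\le1/T.$$

Suppose $\phi_k\le2\zeta k$. Call a move *regular* if it starts at height at least $l^*$ and is not aborted. A regular move lasts $D^*$ time steps and consumes at most $(1-\delta)\rho D^*$ of each resource. By (6), at most $l^*+4\phi_k\le k/2$ of the first $k$ moves are not regular. These $k$ moves therefore cover the horizon.

Every move consumes at most $9m/\delta=9\rho D^*/4\le7B/k$ of each resource. Counting the move in progress at time $T$ separately, the consumption by time $T$ is at most
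$$(1-\delta)B+(l^*+1+8\zeta k)\frac{7B}k\le(1-\delta)B+7\Big(\frac\delta{20}+\frac\delta{25}\Big)B<B.$$

### E.4 The Regret Is Bounded

Call a policy *safe* if its mean reward is at least $S+\Delta_0/4$. A move with a safe top policy has no deficit, because $(1-\delta)(S+\Delta_0/4)\ge S$. If the top policy at move $i$ is unsafe, one of two things has happened.

- The height is at most $(i-1)/2$. By (6), this requires $\phi_{i-1}\ge(i-1)/4$. Since $\zeta\le2^{-12}$, the probability is at most $2^{i-1}\zeta^{(i-1)/4}\le4^{1-i}$.
- An earlier trial accepted an unsafe policy for a position at least $\lceil i/2\rceil$. By Hoeffding's inequality, the probability is at most $i\exp(-t_{\lceil i/2\rceil}\Delta_0^2/8)$.

Move $i$ lasts at most $4t_i/\delta$ time steps, and the event $\phi_k>2\zeta k$ contributes at most $1$. Therefore
$$\mathrm{Regret}_S\le1+\frac4\delta\sum_{i=1}^kt_i\Big(4^{1-i}+i\,e^{-t_{\lceil i/2\rceil}\Delta_0^2/8}\Big).$$
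Because $t_i\le2^it_0$, the terms containing $4^{1-i}$ have a bounded sum. So do the exponential terms with $t_{\lceil i/2\rceil}<t^*$. The remaining terms sum to at most $k^2t^*e^{-t^*\Delta_0^2/8}$, which is bounded because $k=O(\log T)$ and $t^*=\Theta(T/\log T)$.

None of these bounds depends on $\kappa$, so enlarging $\kappa$ if necessary completes the proof. ∎
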